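\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cT}{\mathcal{T}}

\title{\LARGE\bf Horizon-Free Convergence and Its Limits in Semantic Mean-Field Team Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the mean-field team game of Aggarwal, Zaman, Bastopcu and Ba\c{s}ar. Sensor--controller pairs with linear-quadratic-Gaussian plants share a channel with congestion price $\lambda$, and each sensor applies a Boltzmann rule with parameter $\alpha$ to its value of information. The known sufficient condition for a unique equilibrium and for convergence of the fixed-point iteration is $\alpha\lambda<1/(2T)$, where $T$ is the horizon. We show how far it can be relaxed uniformly over plants. The mean-field operator is a contraction in a weighted norm whenever $\alpha\lambda\le 1/4$, for every horizon and all plants, stable or not, of any dimension. For scalar plants, $\alpha\lambda\le 1/3$ suffices. Conversely, for every $\alpha\lambda\ge 4/9$ and every sufficiently long horizon, there is a game with scalar plants whose operator has an orbit of period two. The best horizon-free constant for convergence is thus determined within a factor $4/3$ for scalar plants and $16/9$ in general. Uniqueness also has a finite threshold: once $\alpha\lambda$ and $T$ exceed very large absolute constants, some game with many types of scalar plants has at least three Boltzmann equilibria.
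\end{abstract}

\section{Introduction}
When many control loops share a wireless channel, each sensor must weigh the benefit of a packet to its own controller against the congestion that the packet will meet. Aggarwal, Zaman, Bastopcu and Ba\c{s}ar \cite{azbb} modeled this situation as a game among sensor--controller teams and passed to the mean-field limit. The benefit of a packet is measured there by its value of information (VoI). Since the optimal sensor rule is discontinuous, they replaced it by a Boltzmann rule with parameter $\alpha$. An equilibrium is then a fixed point of an operator $\cT$, which maps a forecast of the channel traffic to the traffic that the forecast generates.

Theorem~1 of \cite{azbb} states that $\cT$ is a contraction if
\begin{equation}\label{eq:old}
2\alpha\lambda T<1,
\end{equation}
where $\lambda$ is the congestion price and $T$ is the horizon. For a fixed price, this forces $\alpha$ to zero as the horizon grows. Its authors note that a more precise condition might be available, and their simulations iterate $\cT$ well outside \eqref{eq:old}. In this paper, we show that the horizon can be removed from \eqref{eq:old}, and that the resulting bound on $\alpha\lambda$ is close to the best possible for convergence.

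\subsection{Related Works}
\subsubsection{Remote estimation \& Value of information}
Threshold rules for scalar sources were studied in \cite{imer,lipsa}, and the VoI used here comes from \cite{soleymani}. For a scalar Gaussian source, the sensor's value function increases with the magnitude of the error. We use this known fact for scalar plants. For vector plants, we replace it by an approximate convexity inequality.

\subsubsection{Boltzmann \& Regularized mean-field games}
Mean-field games originate in \cite{huang,lasry}. Boltzmann policies were used to compute their equilibria in \cite{guo,cui}, and contraction under sufficiently strong smoothing was proved for finite models in \cite{cui,anahtarci,eich}. Sharp thresholds for static logit systems appear in \cite{wang}.

\subsubsection{Horizon-independent contraction}
The closest results are \cite{abs,ab,yan}, which give horizon-independent contraction conditions for discounted regularized games. They majorize the forward--backward iteration by a positive operator and study its spectrum. The paper \cite{yan} also uses exponentially weighted (Bielecki) norms, and our weighted norm is the same device. These conditions involve Lipschitz or span bounds on the costs and the transitions. They do not give a plant-independent condition here, where the cost is unbounded and undiscounted and the error can grow at any rate during silence.

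Our contributions are as follows.
\begin{enumerate}
\item We prove that $\cT$ is a contraction if $\alpha\lambda\le1/4$, for all plants and horizons, and if $\alpha\lambda\le 1/3$ when the plants are scalar (Theorem~\ref{thm:upper}). The proof has two new ingredients. The VoI is at least $-2\lambda$ in every dimension (Lemma~\ref{lem:floor}). The sensitivity of the traffic to the policy is then bounded through a trade-off between the probability of an event and its derivative (Proposition~\ref{prop:sens}).
\item For every $\alpha\lambda\ge4/9$ and all large $T$, we construct a scalar game in which $\cT$ has an orbit of period two, and hence is not a contraction in any metric (Theorem~\ref{thm:cycle}). We also show that a factor of order $T$ is unavoidable in the sup norm used in \cite{azbb} (Proposition~\ref{prop:sup}).
\item For all sufficiently large $\alpha\lambda$ and $T$, we construct a multi-type scalar game with three equilibria (Theorem~\ref{thm:three}). The uniqueness part of Theorem~\ref{thm:upper} can therefore be improved by at most a constant factor, although our bound on this factor is enormous.
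\end{enumerate}

\subsection{Organization of the paper}
Section~\ref{sec:model} recalls the game. Section~\ref{sec:upper} gives the horizon-free condition. Sections~\ref{sec:cycle} and \ref{sec:three} give the obstructions to convergence and to uniqueness, and Section~\ref{sec:end} concludes. The longer proofs are in the Appendices.

\textbf{Notations:} We write $[T]=\{0,\dots,T-1\}$, $\|x\|_Z^2=x^\top Zx$, $z^+=\max\{z,0\}$ and $a\wedge b=\min\{a,b\}$. The logistic function is $\sigma(z)=1/(1+e^{-z})$. It is $\frac14$-Lipschitz, so $\sigma(z)\le\frac12+\frac z4$ for $z\ge0$. For $\rho>1$, we set $\|g\|_\rho=\max_{k\in[T]}\rho^k|g_k|$.

\section{Networked Mean-Field Team Game}\label{sec:model}
Each team has a type $\omega$, drawn from a finite set with law $\PP(\omega)$. We suppress $\omega$ when the type is fixed. The plant is
\[
X_{k+1}=AX_k+BU_k+W_k,\qquad X_k\in\RR^n .
\]
The noises $W_k$ are i.i.d.\ $\mathcal N(0,K_W)$ with $K_W\succ0$. They are independent of $X_0$, which has finite variance and a density symmetric about its mean. The sensor chooses $\gamma_k\in\{0,1\}$, and if $\gamma_k=1$ the controller receives $X_k$ at time $k+1$. Given a traffic trajectory $g\in[0,1]^T$, the team pays
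\[
\frac1T\,\EE\sum_{k\in[T]}\big(\|X_k\|_Q^2+\|U_k\|_R^2+\lambda g_k\gamma_k\big),\qquad Q\succeq0,\quad R\succ0,\quad\lambda>0 .
\]
A game is \emph{scalar} if $n=1$ for all types.

As in \cite{azbb}, the controller is the certainty-equivalent one with the linear estimator. Put $P_T=0$, $\Gamma_T=0$, and
\[
\Gamma_k=A^\top P_{k+1}B(R+B^\top P_{k+1}B)^{-1}B^\top P_{k+1}A,\qquad P_k=Q+A^\top P_{k+1}A-\Gamma_k .
\]
The sensor's objective is then $\EE\sum_k(\|e_k\|^2_{\Gamma_k}+\lambda g_k\gamma_k)$, where the estimation error obeys
\begin{equation}\label{eq:error}
e_0=X_0-\EE X_0,\qquad e_{k+1}=(1-\gamma_k)Ae_k+W_k .
\end{equation}

Fix $\alpha>0$. We multiply all costs by $\alpha$ and write
\[
\beta:=\alpha\lambda,\qquad x_k:=\beta g_k\in[0,\beta].
\]
Up to terms that do not depend on the decisions, the sensor's dynamic program is $V_T=0$ and
\begin{equation}\label{eq:dp}
F_k(z)=\alpha\|z\|^2_{\Gamma_{k+1}}+\EE V_{k+1}(z+W_k),\qquad
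V_k(e)=\min\{x_k+F_k(0),\,F_k(Ae)\}.
\end{equation}
The VoI is the cost of silence minus the cost of transmission, that is,
\begin{equation}\label{eq:voi}
v_k(e):=\alpha\operatorname{VoI}_k(e)=F_k(Ae)-F_k(0)-x_k .
\end{equation}
It carries no factor $1/T$, as in Proposition~2 and Appendix~I of \cite{azbb}.

\begin{definition}
The Boltzmann sensor transmits at time $k$ with probability $\sigma(v_k(e_k))$. The mean-field operator $\cT:[0,1]^T\to[0,1]^T$ is given by $[\cT g]_k=\sum_\omega\PP(\omega)\,\EE[\gamma_k\mid\omega]$, with \eqref{eq:error} driven by this sensor. An $\alpha$-approximate mean-field team equilibrium (MFTE) is a fixed point $g=\cT g$, together with the policies it induces.
\end{definition}

The forecast $g$ affects both the function $v_k$ and the law of $e_k$. The contraction estimate in \cite{azbb} treats the first dependence. We will need to control both.

\section{Mean-Field Team Equilibrium Analysis}\label{sec:upper}
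We begin with bounds on the VoI that involve no plant parameter.

\begin{lemma}\label{lem:floor}
For every type, every $g\in[0,1]^T$, and all $k$ and $e$, we have $v_k(e)\ge-2\beta$. If $n=1$, then $v_k(e)\ge-\beta$. Further, if $\tilde v$ corresponds to $\tilde g\in[0,1]^T$, then
\begin{equation}\label{eq:back}
|\tilde v_k(e)-v_k(e)|\le\beta\sum_{t\ge k}|\tilde g_t-g_t| .
\end{equation}
\end{lemma}
\begin{proof}
We show by backward induction that $\phi=V_k$ is even and satisfies
\begin{equation}\label{eq:convex}
2\phi(e)\le\phi(e+z)+\phi(e-z)+2\beta\qquad\text{for all }e,z .
\end{equation}
This is clear for $V_T$. If it holds for $V_{k+1}$, then it holds for $F_k$, because the quadratic term is convex and $W_k$ is symmetric. Taking $e=0$ gives
\begin{equation}\label{eq:F}
F_k(z)\ge F_k(0)-\beta\quad\text{for all }z,
\end{equation}
and so $V_k\ge F_k(0)-\beta$. The function $V_k$ is even. If silence attains the minimum in \eqref{eq:dp} at both $e+z$ and $e-z$, then \eqref{eq:convex} for $V_k$ follows from \eqref{eq:convex} for $F_k$. Otherwise one of the two values equals $x_k+F_k(0)$, and
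\[
V_k(e+z)+V_k(e-z)+2\beta\ge x_k+2F_k(0)+\beta\ge2(x_k+F_k(0))\ge2V_k(e).
\]
This closes the induction, and \eqref{eq:F} gives $v_k\ge-2\beta$.

If $n=1$, then $\PP(|z+W_k|>c)$ is nondecreasing in $|z|$ for each $c$. By induction and integration over level sets, $F_k$ and $V_k$ are nondecreasing in the absolute value of their argument. Hence $v_k\ge-x_k\ge-\beta$.

Finally, let $d_t=\beta(\tilde g_t-g_t)$. Induction in \eqref{eq:dp} shows that $\tilde F_k-F_k$ takes values in $[-\sum_{t>k}(-d_t)^+,\sum_{t>k}d_t^+]$. This interval has length $\sum_{t>k}|d_t|$, so \eqref{eq:voi} gives \eqref{eq:back}.
\end{proof}

By \eqref{eq:back}, $\cT$ is continuous for every $\beta$. The lemma also shows that every Boltzmann sensor transmits with probability at least $\sigma(-2\beta)$ in every slot. A transmission erases the past from \eqref{eq:error}, so changes to early decisions are soon forgotten. The next result quantifies this.

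\begin{proposition}\label{prop:sens}
Let $(r,\rho)$ be $(\frac58,\frac54)$ or $(\frac7{12},\frac43)$, and let $D>0$. Let $v_k,\tilde v_k:\RR^n\to\RR$, $k\in[T]$, be measurable functions with
\[
\sigma(-v_k)\le r,\qquad\sigma(-\tilde v_k)\le r,\qquad|\tilde v_k-v_k|\le D\rho^{-k}.
\]
Let $\gamma$ and $\tilde\gamma$ be the decisions obtained by driving \eqref{eq:error} with the transmission probabilities $\sigma(v_k(\cdot))$ and $\sigma(\tilde v_k(\cdot))$, respectively. Then
\[
|\EE\tilde\gamma_k-\EE\gamma_k|\le\frac{0.166}{1-r\rho}\,D\rho^{-k}\qquad\text{for all }k\in[T].
\]
\end{proposition}
\begin{proof}
See Appendix~I. We interpolate between the two policies, and propagate a joint bound on the probability of each event and on its derivative along the interpolation.
\end{proof}

\begin{theorem}\label{thm:upper}
Consider any game, with any horizon and any finite set of types.
\begin{enumerate}
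\item If $\alpha\lambda\le\frac14$, then $\|\cT\tilde g-\cT g\|_{5/4}\le3.8\,\alpha\lambda\,\|\tilde g-g\|_{5/4}$ for all $g,\tilde g\in[0,1]^T$.
\item If the game is scalar and $\alpha\lambda\le\frac13$, then $\|\cT\tilde g-\cT g\|_{4/3}\le2.99\,\alpha\lambda\,\|\tilde g-g\|_{4/3}$ for all $g,\tilde g\in[0,1]^T$.
\end{enumerate}
In both cases the $\alpha$-approximate MFTE is unique. From any starting point, the iterates of $\cT$ come within $\epsilon$ of it in the sup norm after $O(T+\log(1/\epsilon))$ steps.
\end{theorem}
\begin{proof}
Take $(r,\rho)=(\frac58,\frac54)$ in the first case and $(\frac7{12},\frac43)$ in the second. Since $\sigma(\frac12)\le\frac58$ and $\sigma(\frac13)\le\frac7{12}$, Lemma~\ref{lem:floor} gives the hypotheses of Proposition~\ref{prop:sens} for each type, with $D=\beta\frac{\rho}{\rho-1}\|\tilde g-g\|_\rho$. Averaging over the types shows that $\cT$ has Lipschitz constant at most
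\[
\frac{0.166\,\rho}{(\rho-1)(1-r\rho)}\,\beta .
\]
This is $0.166\cdot\frac{160}7\beta<3.8\beta$ in the first case and $0.166\cdot18\beta<2.99\beta$ in the second. Both are below $0.997$. Banach's theorem gives the remaining claims, because $\|\cdot\|_\infty\le\|\cdot\|_\rho\le\rho^T\|\cdot\|_\infty$.
\end{proof}

For every $T\ge2$, condition \eqref{eq:old} implies $\alpha\lambda<1/4$.

\section{Limits of the Fixed-Point Iteration}\label{sec:cycle}
Our examples use strongly unstable scalar plants with weak noise. The error of such a plant is negligible for a fixed number of silent steps and is then prohibitively large. Its sensor behaves as if it had deadlines.

\begin{definition}\label{def:deadline}
Let $0\le d\le p$ be integers with $p\ge1$. The state of a \emph{deadline sensor} $(d,p)$ at time $k$ is its last transmission time $s<k$, with $s=-1$ if there was none. Set $\bar\ell_{k,s}=\infty$ if $k\le T-3$ and
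\[
(s=-1\text{ and }k\ge d)\quad\text{or}\quad(s\ge0\text{ and }k-s\ge p),
\]
and set $\bar\ell_{k,s}=0$ otherwise. With $\bar V_{T,s}=0$, let
\[
\bar V_{k,s}=\min\{x_k+\bar V_{k+1,k},\ \bar\ell_{k,s}+\bar V_{k+1,s}\},\qquad
\bar v_{k,s}=\bar\ell_{k,s}+\bar V_{k+1,s}-\bar V_{k+1,k}-x_k .
\]
The sensor transmits with probability $\sigma(\bar v_{k,s})$, where $\sigma(\infty)=1$.
\end{definition}

\begin{lemma}\label{lem:deadline}
Fix $\alpha,\lambda,T$ and $(d,p)$. Consider the scalar plant
\begin{equation}\label{eq:plant}
A=B=a,\qquad Q=R=1,\qquad K_W=a^{-2p-1},\qquad X_0\sim\mathcal N(0,a^{-2d-3}).
\end{equation}
As $a\to\infty$, the traffic $(\EE\gamma_k)_{k\in[T]}$ of its Boltzmann sensor converges to that of the deadline sensor $(d,p)$, uniformly in $g\in[0,1]^T$.
\end{lemma}
\begin{proof}
See Appendix~II.
\end{proof}

Consequently, the operator of any finite mixture of deadline sensors is a uniform limit of operators of scalar games.

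Take the mixture with mass $\frac23$ on $(d,p)=(1,2)$ and mass $\frac13$ on $(0,2)$, and put $\tau=T-2$. These sensors may not be silent twice in a row before time $\tau$. For $k<\tau$, let $z_k=-\bar v_{k,k-1}$ for a sensor that is free to choose, and let $f_k=f_k(g)$ be the traffic. Being forced to transmit at time $k+1$ costs $z_{k+1}^+$ more than being free to choose. Therefore
\begin{equation}\label{eq:two}
z_\tau=0,\quad z_k=\beta g_k-z_{k+1}^+;\qquad f_{-1}=\tfrac23,\quad f_k=1-f_{k-1}\sigma(z_k)\qquad(k\in[\tau]).
\end{equation}
This example already shows why Theorem~\ref{thm:upper} needs a weighted norm.

\begin{proposition}\label{prop:sup}
If $\alpha\lambda\le1$ and $T\ge3$, there is a scalar game in which the sup-norm Lipschitz constant of $\cT$ exceeds $\alpha\lambda(T-2)/7$.
\end{proposition}
\begin{proof}
For $\epsilon\in\{0,1/\tau\}$ and $k\in[\tau]$, put $z_k=\frac\beta4(1+(-1)^k\epsilon(\tau-k))$ and $g_k=(z_k+z_{k+1})/\beta$, with $z_\tau=0$. Set the last two entries of $g$ to zero. Then $z_k\in[0,\beta/2]$, and the first recursion in \eqref{eq:two} holds. The two trajectories are at distance $1/(4\tau)$. Their values of $f_0$ differ by
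\[
\tfrac23\big(\sigma(\beta/2)-\sigma(\beta/4)\big)\ge\tfrac\beta6\sigma'(\tfrac12)>\tfrac\beta{28}.
\]
By Lemma~\ref{lem:deadline}, the strict inequality persists for large $a$.
\end{proof}

Both recursions in \eqref{eq:two} amplify a perturbation of alternating sign. Their combined gain exceeds one not far above the range of Theorem~\ref{thm:upper}.

\begin{theorem}\label{thm:cycle}
Let $\alpha\lambda\ge4/9$. For every sufficiently large $T$, there is a scalar game with two types, differing only in the variance of $X_0$, and there are trajectories $g^+\ne g^-$ such that
\[
\cT g^+=g^-\qquad\text{and}\qquad\cT g^-=g^+ .
\]
In particular, the iteration started at $g^+$ does not converge, and $\cT$ is not a contraction in any metric.
\end{theorem}
\begin{proof}
See Appendix~II. We show that the Jacobian of \eqref{eq:two} at a fixed point has an eigenvalue below $-1$. An order-reversing property then yields two disjoint convex sets that $\cT$ maps into each other.
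\end{proof}

The supremum of the constants $b$ for which $\alpha\lambda\le b$ guarantees convergence, in all games and from all starting points, thus lies in $[\frac14,\frac49]$. For scalar games it lies in $[\frac13,\frac49]$. The first numerical study in \cite{azbb} uses $\alpha\lambda$ between $0.5$ and $0.55$, so no guarantee that is uniform over plants and horizons can cover it.

\section{Limits of Uniqueness}\label{sec:three}
Without smoothing, the game has at most one equilibrium trajectory, by the monotonicity argument of \cite{lasry}. Indeed, if $g$ and $\tilde g$ are each generated by optimal responses to themselves, adding the two optimality inequalities gives $\lambda\sum_k(g_k-\tilde g_k)^2\le0$. One might therefore expect the $\alpha$-approximate MFTE to be unique for every $\alpha$. This is false.

\begin{theorem}\label{thm:three}
There are absolute constants $\beta_1$ and $T_1$ with the following property. Whenever $\alpha\lambda\ge\beta_1$ and $T\ge T_1$, some scalar game with finitely many types, all of the form \eqref{eq:plant}, has at least three $\alpha$-approximate MFTE with distinct trajectories.
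\end{theorem}
\begin{proof}
See Appendix~III.
\end{proof}

The construction exploits the fact that a Boltzmann sensor evaluates silence as though it would act optimally afterwards. A large group of sensors plans to transmit in a slot $k_1$. Its decisions tie the prices of the earliest slots to the price of $k_1$, but almost all of its members transmit at random before reaching $k_1$. A smaller group plans to use a later and cheaper slot. If the price of $k_1$ rises, the early prices rise with it, and fewer members of the smaller group transmit early. More of them reach $k_1$ and transmit there, which sustains the higher price.

\section{Conclusion \& Discussions}\label{sec:end}
The condition $\alpha\lambda<1/(2T)$ can be replaced by $\alpha\lambda\le1/4$, and by $\alpha\lambda\le1/3$ for scalar plants. No guarantee of convergence that is uniform over plants and horizons extends to $\alpha\lambda=4/9$, and no such guarantee of uniqueness extends to large $\alpha\lambda$.

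These limits have a practical consequence. By Lemma~\ref{lem:floor}, if $\alpha\lambda\le4/9$ then every sensor transmits with probability at least $\sigma(-8/9)>1/4$ in every slot, however small its error. A choice of $\alpha$ that makes the plain iteration converge for all plants and horizons therefore cannot produce sparse communication.

Two questions remain open. We have not determined the exact convergence threshold. The constants $\beta_1$ and $T_1$ are enormous and the example uses many types, so uniqueness may well hold for moderate $\alpha\lambda$, or for all $\alpha\lambda$ in homogeneous scalar populations.

\section*{Appendix I}
The following proof propagates a bound over all measurable sets at once, in the spirit of Lov\'asz and Simonovits \cite{ls}.

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
\emph{Step 1: A scalar inequality.} Put $C=0.166/(1-r\rho)$ and $\kappa=0.12/(\rho-r)$, and define
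\[
\chi(c)=\frac c2+0.12\,|c|+\frac\kappa2c^2,\qquad\Phi(c)=\int_0^r\chi(1-2u+c)\,du .
\]
The derivative $\Phi'(c)=\frac12[\chi(c+1)-\chi(c+1-2r)]$ is Lipschitz with constant $0.12+r\kappa=\rho\kappa$. With $\eta=2r-1$, we have $\Phi(0)=\frac12[0.31-0.19\eta^2+\kappa(1+\eta^3)/6]$. The values in the two cases are
\[
\begin{array}{c|ccc}
(r,\rho)&\kappa&\Phi(0)&\Phi'(0)\\\hline
(5/8,\,5/4)&0.192&0.16531\ldots&0.4025\\
(7/12,\,4/3)&0.16&0.16575\ldots&0.38055\ldots
\end{array}
\]
In both cases $\Phi(0)\le0.166$ and $|\Phi'(0)-\frac12|\le0.12$. By Taylor's theorem, $\Phi(c)\le0.166+\frac c2+0.12|c|+\frac{\rho\kappa}2c^2$. Equivalently,
\begin{equation}\label{eq:Phi}
r\rho C+\Phi(c)\le C+\chi(\rho c)/\rho\qquad\text{for all }c\in\RR .
\end{equation}

\emph{Step 2: Interpolation.} For $\theta\in[0,1]$, drive \eqref{eq:error} with $v^\theta_k=v_k+\theta(\tilde v_k-v_k)$. The probability of silence $t_k=\sigma(-v_k^\theta)$ satisfies
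\[
0\le t_k\le r,\qquad|\partial_\theta t_k|\le t_k(1-t_k)D\rho^{-k}.
\]
Let $\mu_k$ be the law of $e_k$. Let $\hat\mu_k$ be the law on $\RR^n\cup\{*\}$ of the variable that equals $e_k$ if $\gamma_k=0$ and $*$ if $\gamma_k=1$. Define
\[
\nu_k=D^{-1}\rho^k\,\partial_\theta\mu_k,\qquad\hat\nu_k=D^{-1}\rho^k\,\partial_\theta\hat\mu_k .
\]
Given $e_0$ and the noises, the probability of each decision sequence is a finite product of factors with bounded continuous $\theta$-derivatives. Hence $\nu_k$ and $\hat\nu_k$ are finite signed measures of total mass zero, and we may differentiate under expectations.

\emph{Step 3: Induction.} Fix $\theta$. We claim that, for all measurable $S$ and all $c\in\RR$,
\begin{align}
|\nu_k(S)|+c\mu_k(S)&\le\rho C+\chi(c),\label{eq:pre}\\
|\hat\nu_k(S)|+c\hat\mu_k(S)&\le C+\chi(\rho c)/\rho.\label{eq:post}
\end{align}
For $k=0$, \eqref{eq:pre} holds because $\nu_0=0$ and
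\[
c^+-\chi(c)=0.38|c|-\tfrac\kappa2c^2\le0.38^2/(2\kappa)<0.46<\rho C .
\]

Assume \eqref{eq:pre} at time $k$. First let $*\notin S$, and put $S_u=S\cap\{t_k>u\}$. We have $\hat\mu_k(S)=\int_St_k\,d\mu_k$. Using $t=\int_0^t du$ and $t(1-t)=\int_0^t(1-2u)\,du$, we obtain
\begin{align*}
|\hat\nu_k(S)|+c\hat\mu_k(S)
&\le\Big|\int_St_k\,d\nu_k\Big|+\int_S\big(t_k(1-t_k)+ct_k\big)\,d\mu_k\\
&\le\int_0^r\Big(|\nu_k(S_u)|+(1-2u+c)\mu_k(S_u)\Big)du\ \le\ r\rho C+\Phi(c).
\end{align*}
By \eqref{eq:Phi}, this gives \eqref{eq:post}. If $*\in S$, apply this case to the complement of $S$ with $-c$ in place of $c$, and use $c+\chi(-\rho c)/\rho=\chi(\rho c)/\rho$.

To pass to time $k+1$, let $S\subseteq\RR^n$. Put $\phi(e)=\PP(Ae+W_k\in S)$ and $\phi(*)=\PP(W_k\in S)$. Then $\mu_{k+1}(S)=\int\phi\,d\hat\mu_k$ and $\nu_{k+1}(S)=\rho\int\phi\,d\hat\nu_k$. Apply \eqref{eq:post}, with $c/\rho$ in place of $c$, to the sets $\{\phi>u\}$. Integrating over $u\in[0,1]$ and multiplying by $\rho$ gives \eqref{eq:pre} at time $k+1$.

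Finally, \eqref{eq:post} with $S=\{*\}$ and $c=0$ says that $|\partial_\theta\EE\gamma_k|\le CD\rho^{-k}$. Integration over $\theta$ proves the proposition.
\end{proof}

\section*{Appendix II}
\begin{proof}[Proof of Lemma~\ref{lem:deadline}]
Let $a\ge2$. The Riccati recursion is $P_k=1+a^2P_{k+1}/(1+a^2P_{k+1})$, so $P_k\in[1,2]$ for $k\le T-1$. Hence $\Gamma_k=a^4P_{k+1}^2/(1+a^2P_{k+1})$ lies in $[a^2/2,2a^2]$ for $k\le T-2$, while $\Gamma_{T-1}=\Gamma_T=0$.

Write $W_{-1}=e_0$. If the last transmission was at time $s$, the error at time $k$ is $e_{k,s}=\sum_{j=s}^{k-1}a^{k-1-j}W_j$. Put $\ell_{k,s}=\alpha\Gamma_{k+1}a^2e_{k,s}^2$, which vanishes for $k\ge T-2$. For $k\le T-3$ it is the square of a centered Gaussian variable. Its mean has exact order $a^{2(k-s-p)+1}$ if $s\ge0$. If $s=-1$, the order is $a^{2(k-d)+1}$, because $d\le p$. Thus $\ell_{k,s}\to\bar\ell_{k,s}$ in probability. For fixed $H>\beta T$, the variables
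\[
\Delta_k=\sum_{j=k}^{T-1}\sum_{s=-1}^{j-1}|\ell_{j,s}\wedge H-\bar\ell_{j,s}\wedge H|
\]
therefore satisfy $\EE\Delta_0\to0$. They do not depend on $g$.

Let $\EE_k$ denote expectation given $W_{-1},\dots,W_{k-1}$. By \eqref{eq:dp},
\[
V_k(e_{k,s})=\min\{x_k+\EE_kV_{k+1}(e_{k+1,k}),\ \ell_{k,s}+\EE_kV_{k+1}(e_{k+1,s})\}.
\]
The first entry lies in $[0,\beta T]$, both here and in Definition~\ref{def:deadline}. Truncating the losses at $H$ thus leaves $V$ and $\bar V$ unchanged, and it changes each transmission probability by at most $e^{\beta T-H}$. Backward induction gives $|V_k(e_{k,s})-\bar V_{k,s}|\le\EE_k\Delta_k$ for all $s$. Consequently,
\[
\max_s|\sigma(v_k(e_{k,s}))-\sigma(\bar v_{k,s})|\le\tfrac12\EE_k\Delta_0+2e^{\beta T-H}.
\]
Drive both sensors by the same uniform random numbers. They ever disagree with probability at most $T(\frac12\EE\Delta_0+2e^{\beta T-H})$. Now let $a\to\infty$, and then $H\to\infty$.
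\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}]
By Brouwer's theorem, the map $f:[0,1]^\tau\to[0,1]^\tau$ in \eqref{eq:two} has a fixed point $g^*$. In Steps 1--3 we write $g$ for $g^*$ and set $g_{-1}=\frac23$. Since $z_k\le\beta$, we have $\sigma(-\beta)\le g_k<1$ for $k\in[\tau]$.

\emph{Step 1: $z_k>0$ for all $k\in[\tau]$.} Otherwise, take the least $k$ with $z_k\le0$. Then $z_{k+1}\ge\beta g_k>0$, so $k+1<\tau$ and $\beta g_{k+1}\ge z_{k+1}\ge\beta g_k$. Thus $g_k\le g_{k+1}<1-g_k/2$, which gives $g_k<\frac23$.

Next, $z_k\le0$ gives $g_k\ge1-g_{k-1}/2$, so $g_{k-1}>\frac23$ and $k\ge1$. Then $z_{k-1}=\beta g_{k-1}>0$ gives $g_{k-1}\le1-g_{k-2}/2$, so $g_{k-2}<\frac23$ and $k\ge2$. But now $z_{k-2}=\beta(g_{k-2}-g_{k-1})<0$, contradicting the choice of $k$.

It follows that $f$ is smooth near $g$, and that $z_k+z_{k+1}=\beta g_k$ for all $k\in[\tau]$.

\emph{Step 2: The fixed point is nearly stationary away from the ends.} Let $\bar z>0$ be the unique solution of $\beta=2\bar z(1+\sigma(\bar z))$. Put $\bar r=\sigma(\bar z)$ and $\bar g=1/(1+\bar r)$, so that $2\bar z=\beta\bar g$ and $\bar g=1-\bar g\bar r$. Let $c_k=(-1)^k(z_k-\bar z)$ and $d_k=(-1)^k(g_k-\bar g)$. By the mean value theorem,
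\[
c_k-c_{k+1}=\beta d_k\quad(0\le k<\tau),\qquad d_k=\bar rd_{k-1}-\theta_kc_k\quad(1\le k<\tau),
\]
where $\theta_k\ge\theta:=\sigma(-\beta)\sigma'(\beta)>0$. Eliminating $d$ gives
\[
(1+\bar r+\beta\theta_k)c_k=c_{k+1}+\bar rc_{k-1}\qquad(1\le k<\tau).
\]
Hence $|c_k|\le\xi\max\{|c_{k-1}|,|c_{k+1}|\}$ with $\xi=(1+\bar r)/(1+\bar r+\beta\theta)<1$. Since $|c_k|\le\beta$ for all $k$, we get $|c_k|\le\beta\xi^{\min\{k,\tau-k\}}$. So $(z_k,g_k)\to(\bar z,\bar g)$ on any central block of fixed length as $\tau\to\infty$.

\emph{Step 3: The Jacobian.} Let $\Sigma=\operatorname{diag}((-1)^k)$. Differentiating \eqref{eq:two} shows that the Jacobian of $f$ at $g$ is $-\Sigma M\Sigma$, where
\[
M_{kt}=\beta\sum_{j=0}^{k\wedge t}g_{j-1}\sigma'(z_j)\prod_{i=j+1}^k\sigma(z_i)>0 .
\]
By Perron--Frobenius theory \cite{hj}, the spectral radius $\varrho$ of $M$ is an eigenvalue with a positive eigenvector $u$. The spectral radius of a nonnegative matrix does not increase when we pass to a principal submatrix or replace entries by smaller nonnegative ones.

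Restrict $k$, $t$ and $j$ to a central block of length $m$. By Step~2, the resulting matrix converges as $\tau\to\infty$ to the matrix with entries $w\sum_{j\le k\wedge t}\bar r^{\,k-j}$, where $w=\beta\bar g\bar r(1-\bar r)$. Conjugation by $\operatorname{diag}(\bar r^{\,k/2})$ turns this into $wLL^\top$, where $L$ is lower triangular with $L_{kj}=\bar r^{\,(k-j)/2}$. Take the Rayleigh quotient at the all-ones vector and let $m\to\infty$. This gives
\begin{equation}\label{eq:rad}
\liminf_{\tau\to\infty}\varrho\ \ge\ \frac{w}{(1-\sqrt{\bar r})^2}=2\bar z\,\bar r\,\frac{1+\sqrt{\bar r}}{1-\sqrt{\bar r}} .
\end{equation}
Since $2(0.1446)(\frac32+\frac{0.1446}4)<0.4443<\frac49\le\beta$, we have $\bar z>0.1446$. Hence $\bar r>\sigma(0.1446)>0.536>0.732^2$. The right side of \eqref{eq:rad} therefore exceeds
\[
0.2892\cdot0.536\cdot\frac{1.732}{0.268}>1.001 .
\]
Thus $\varrho>1$ for all large $T$. Fix such a $T$.

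\emph{Step 4: The orbit.} Write $g\preceq\tilde g$ if $\Sigma(\tilde g-g)\ge0$ entrywise. Backward induction in \eqref{eq:two} shows that each $(-1)^kz_k$ is nondecreasing in this order. Forward induction then shows that each $(-1)^kf_k$ is nonincreasing, because the nonnegative factors $f_{k-1}$ and $\sigma(z_k)$ move in the same direction. So $f$ reverses $\preceq$.

For small $\epsilon>0$, the points $g^*\pm\epsilon\Sigma u$ lie in $[0,1]^\tau$, and
\[
\Sigma\big(f(g^*\pm\epsilon\Sigma u)-g^*\big)=\mp\epsilon\varrho u+o(\epsilon).
\]
Define the disjoint, nonempty, compact, convex sets
\[
\mathcal G^\pm=\{g\in[0,1]^T:\ \pm(-1)^k(g_k-g_k^*)\ge\epsilon u_k\text{ for all }k\in[\tau]\}.
\]
Since $\varrho>1$ and $f$ reverses the order, for small $\epsilon$ we have
\[
\mp(-1)^k(f_k(g)-g_k^*)\ge\tfrac{1+\varrho}2\,\epsilon u_k\qquad\text{for all }g\in\mathcal G^\pm\text{ and }k\in[\tau].
\]
Replace the two deadline sensors by the plants \eqref{eq:plant}, with a common $a$. These plants differ only in their initial variance. By Lemma~\ref{lem:deadline}, $\cT(\mathcal G^\pm)\subseteq\mathcal G^\mp$ for large $a$. Brouwer's theorem gives a fixed point $g^+\in\mathcal G^+$ of $\cT^2$, and $g^-=\cT g^+$ lies in $\mathcal G^-$.
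\end{proof}

\section*{Appendix III}
We use the Poincar\'e--Miranda theorem \cite{kulpa}: a continuous map from a box in $\RR^q$ to $\RR^q$ has a zero if, for every $k$, its $k$th component is nonnegative on one of the two faces where the $k$th coordinate is extreme and nonpositive on the other.

For a window of slots $I=[i,j]$ and a price vector $y$, define
\[
h_k=\sigma\Big(\min_{k<t\le j}y_t-y_k\Big)\quad(i\le k<j),\qquad h_j=1,\qquad f^I_k(y)=h_k\prod_{i\le t<k}(1-h_t)\quad(k\in I),
\]
and put $f_k^I=0$ outside $I$. This is the traffic of a Boltzmann sensor that sends exactly one packet during $I$. We call the minimum in $h_k$ its \emph{planned price}. Adding a constant to all prices does not change $f^I$.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
\emph{Step 1: Two windows.} Let $H$ be large, and set
\[
w_1=e^{2H},\qquad w_2=1000e^H,\qquad m=\lceil e^{3H}\rceil,\qquad c=\ln(m/H).
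\]
Divide the slots $[q]$, where $q=2m+202$, into the following consecutive parts: the block $Z_0=[200]$, a block $Z_1$ of $m$ slots, a slot $k_1$, a block $Z_2$ of $m$ slots, and a slot $k_2$. Let $I_1=[0,k_1]$ and $I_2=[0,k_2]$, and define
\[
\Lambda(y)=b+w_1f^{I_1}(y)+w_2f^{I_2}(y),\qquad
b_k=\begin{cases}-\frac{w_1}3(\frac23)^k,&k\in Z_0,\\ c,&k\in Z_1\cup Z_2,\\ 2.3,&k=k_1,\\ 0,&k=k_2.\end{cases}
\]
Use the coordinates $u=y_{k_1}$, $\zeta_k=y_k-u$ for $k\in Z_0$, and $y_k$ for the other slots. Consider the three boxes in which $u$ ranges over $[2,3]$, $[3,4]$ or $[4,6]$, and
\[
|\zeta_k-\ln2|\le\epsilon_k:=4^{k-199}/10\quad(k\in Z_0),\qquad|y_k-b_k|\le H^{-2}\quad(k\in Z_1\cup Z_2\cup\{k_2\}).
\]
We claim that, for large $H$ and in each box, every component $\Lambda_k(y)-y_k$ has strictly opposite signs on the two faces of its coordinate. All estimates below are uniform on the boxes as $H\to\infty$. On these boxes the planned price is always $u$ for $I_1$ and $y_{k_2}$ for $I_2$.

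\emph{Slots in $Z_0$.} Here $f_k^{I_1}=\sigma(-\zeta_k)\prod_{t<k}\sigma(\zeta_t)$, which equals $\frac13(\frac23)^k$ when all $\zeta_t=\ln2$. For $\zeta\ge0$, the derivative of $\ln\sigma(-\zeta)$ is at most $-\frac12$, and that of $\ln\sigma(\zeta)$ lies in $[0,\frac12]$. Also $\sum_{t<k}\epsilon_t\le\epsilon_k/3$. Hence the ratio of $f_k^{I_1}$ to $\frac13(\frac23)^k$ is at most $e^{-\epsilon_k/3}$ on the upper face of $\zeta_k$, and at least $e^{\epsilon_k/3}$ on the lower face. The signs follow from
\[
\Lambda_k-y_k=e^{2H}\big(f_k^{I_1}-\tfrac13(\tfrac23)^k\big)+O(e^H).
\]

\emph{Slots in $Z_1\cup Z_2$.} Here $0\le\Lambda_k-b_k\le(w_1+w_2)e^{7-c}=O(He^{-H})$. So $\Lambda_k-y_k=b_k-y_k+o(H^{-2})$, which gives the signs. Since $me^{-c}=H$, a sensor with planned price $\pi\in[-1,6]$ stays silent throughout either block $Z$ with probability
\begin{equation}\label{eq:survive}
\prod_{k\in Z}(1+e^{\pi-y_k})^{-1}=\exp\big(-He^\pi(1+O(H^{-2}))\big).
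\end{equation}
For $I_2$ this is $e^{-H}(1+o(1))$. For $I_1$ it is at most $e^{-7H}$, as $e^2>7$.

\emph{The slot $k_2$.} By \eqref{eq:survive}, $0\le\Lambda_{k_2}\le w_2e^{-2H}(1+o(1))=o(H^{-2})$, which gives the signs.

\emph{The slot $k_1$.} The contribution of $I_1$ is at most $e^{-5H}$. That of $I_2$ is $\vartheta\psi(u)+o(1)$, where
\[
\psi(u)=1000\,\sigma(-u)\,(1+e^{-u}/2)^{-200},\qquad\vartheta=\prod_{k\in Z_0}\frac{\sigma(u+\zeta_k)}{\sigma(u+\ln2)} .
\]
We have $|\ln\vartheta|\le\frac12\sum_k\epsilon_k<0.1$. Moreover $\psi(3)<0.4$, $\psi(4)>2.8$ and $\psi(6)<2.5$. Hence, for large $H$, the quantity $\Lambda_{k_1}-u=2.3+\vartheta\psi(u)-u+o(1)$ is positive at $u=2$, negative at $u=3$, positive at $u=4$ and negative at $u=6$.

This proves the claim. Fix such an $H$. By compactness, all the sign conditions hold with a common margin $\eta\in(0,1)$.

\emph{Step 2: Realization by deadline sensors.} Add $w_1$ to every $b_k$, and translate the boxes by adding $w_1$ to every $y_k$. This leaves $\Lambda(y)-y$ unchanged and makes every $b_k$ positive. Regard $b_k$ as the weight of the window $[k,k]$. Then $\Lambda=\sum_Iw_If^I$ is a finite sum with positive weights. The total weight $w=\sum_Iw_I$ is an absolute constant, and $0\le y_k\le w_1+c+1\le w$ on the boxes.

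Let $T\ge T_1:=2q$ and $\beta>w+1$. Represent each window $I=[i,j]$ by the deadline sensor $(d,p)=(j,\,T-2-i)$, with mass $w_I/\beta$. Note that $d\le q-1\le p$. Give the remaining mass to the sensor $(0,1)$, which transmits in every slot $k\le T-3$. Call the resulting operator $\bar\cT$.

Extend each box to a subset of $[0,1]^T$ by requiring
\[
\beta g_k=\beta-w+y_k\quad(k<q),\qquad\beta g_k\in[\beta-w-1,\beta]\quad(q\le k\le T-3),
\]
with $g_{T-2},g_{T-1}\in[0,1]$. On these sets $\beta-w-1\le x_k\le\beta$ for all $k\le T-3$.

Consider the sensor that represents $[i,j]$. A transmission at a time $s\ge i$ frees it from all later deadlines. A transmission at a time $s<i$ forces another one by time $T-3$. Therefore:
\begin{itemize}
\item If $k<i$ and it has not transmitted, then $\bar v_{k,-1}\le\beta-2(\beta-w-1)=2w+2-\beta$.
\item If $k\in[i,j]$ and it has not transmitted, it transmits with probability exactly $h_k$.
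\item If $k<q$ and it has transmitted at a time $s\ge i$, then $\bar v_{k,s}=-x_k\le w+1-\beta$.
\end{itemize}
A union bound over the first $q$ slots gives
\[
\big|\beta([\bar\cT g]_k-g_k)-(\Lambda_k(y)-y_k)\big|\le wq\,e^{2w+2-\beta}\qquad(k<q).
\]
Choose $\beta_1>w+1$ so that the right side is at most $\eta/3$ for $\beta\ge\beta_1$. This choice does not depend on $T$.

\emph{Step 3: Scalar plants.} By Lemma~\ref{lem:deadline}, there is a game with plants \eqref{eq:plant} such that $\beta\|\cT g-\bar\cT g\|_\infty\le\eta/3$ for all $g$. The first $q$ components of $\cT g-g$ then keep their strict signs on the faces. For $q\le k\le T-3$, we have $\beta-w-1\le\beta[\cT g]_k\le\beta$, and the last two components of $\cT g$ lie in $[0,1]$. So the sign conditions hold for the remaining components as well.

The Poincar\'e--Miranda theorem gives a fixed point of $\cT$ in each of the three boxes. None lies on a shared face, since the component $k_1$ of $\cT g-g$ is nonzero there. The three fixed points are therefore distinct.
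\end{proof}

\end{document}
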